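\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=2.5cm]{geometry}
\newtheorem{theor}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{coro}{Corollary}
\newtheorem{defi}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cR}{\mathcal{R}}

\title{Recursive kernel density estimators sorted by propensity score\\
are minimax under missing data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textit{Abstract}: A recursive kernel density estimator depends on the order in which it reads the data. We ask which order should be used when responses are missing at random, and show that the units should be read by increasing propensity score. With the usual bandwidths, and with waiting times in place of the inverse scores, the recursion then attains the minimax integrated squared error for every sample size and every distribution of the scores, up to a factor that depends on neither. It uses only the order of the scores and needs no overlap condition, no trimming and no smoothness in the covariate. A data-driven version adapts to the Sobolev smoothness $\beta$ with no loss in rate. We determine exactly when the complete-data rate survives, and show that weighted kernel estimators with a common bandwidth can lose a power of the sample size. At the critical tail index of the scores we find the exact minimax constant. The sorted recursion attains it when the scores are known, with a kernel whose Fourier transform is $1/(1+b|\omega|^{2\beta+1})$.

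\medskip
\noindent\textit{Mathematics Subject Classification}: Primary 62G07, 62C20; Secondary 62L20, 62D10.\\
\textit{Key words and phrases:} Recursive density estimation; missing data; weak overlap; minimax risk; bandwidth selection.

\section{Introduction}

Recursive kernel density estimators (KDE) go back to \citet{WW69}, and \citet{MPS09} treat them as stochastic approximation algorithms. They give wide bandwidths to early observations and narrow ones to late observations. With complete data this unequal treatment has a small statistical cost \citep{HP94}, which is accepted in exchange for fast updating.

For responses missing at random, \citet{Dub09} studied the Horvitz--Thompson-type KDE, and \citet{Sla16} introduced its recursive version. The optimal asymptotic error found by Slaoui is about $1.06$ times that of the nonrecursive estimator, although the recursion did slightly better in his simulations. His bandwidth for the $i$th unit is proportional to $(ip_i)^{-1/5}$, so it involves both the position of the unit and its propensity score $p_i$. The score is given, but the position can be chosen. This suggests a question that does not seem to have been asked: \emph{in which order should incomplete data be fed to the recursion, and how much can be gained?}

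Optimality results for density estimation with missing data generally keep the scores away from zero; see \citet{Efr13} and, for general missingness patterns, \citet{CN26} and \citet{Zou26}. The rate is then that of complete data. Scores near zero have mainly been studied for a mean or a treatment effect \citep{KT10,MW20,AK21,Dorn25}. The closest result in spirit is that of \citet{Mou23}, who find the minimax risk of one linear functional for each given propensity score, when the regression function lies in a reproducing kernel Hilbert space. We know of no such result for a whole density under integrated loss.

We show here that sorting by increasing score makes the recursion minimax among all estimators, whatever the law of the scores. If $Q$ is their quantile function and the conditional densities have Sobolev smoothness $\beta$, the minimax risk is of order
\[
\int_0^1u\,\min\big\{1,(nuQ(u))^{-2\beta/(2\beta+1)}\big\}\,du .
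\]
The gain can be a power of $n$. For $\beta=2$ and $\PP(p_i\le t)\sim t^{2/3}$, the sorted recursion has risk of order $n^{-4/5}\log n$. The Horvitz--Thompson-type KDE cannot do better than $n^{-2/3}$, whatever its kernel, bandwidth and trimming. In this example a sorted recursion also attains the exact minimax constant.

Several ingredients are borrowed. Our weights are those of one-sided nearest neighbour imputation, and are related to the matching weights of \citet{AI06} and the spacings of \citet{LS07}. Our selection rule is of the type of \citet{GL11}; \citet{CM20} used such a rule for the bandwidth exponent of the complete-data recursion. The sharp lower bound follows the Bayesian method of \citet{Pin80}. Some information on the scores is needed when nothing is smooth in the covariate \citep{RR97}, and we use their order.

Section~\ref{s:est} defines the estimator and Section~\ref{s:main} contains the results. Section~\ref{s:app} works out two examples and Section~\ref{s:con} concludes. Appendix~\ref{s:proofs} has the proofs for the recursive estimators and the minimax lower bounds, and Appendix~\ref{s:HT} treats estimators with a common bandwidth.

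\section{The estimator}\label{s:est}

Let $(Z_i,T_i,\delta_i)$, $1\le i\le n$, be independent copies of $(Z,T,\delta)$. The response $T$ is real with density $f$, the auxiliary variable $Z$ takes values in any measurable space, and $\delta\in\{0,1\}$. We observe $Z_i$, $\delta_i$ and $X_i=\delta_iT_i$. As in \citet{Dub09}, the propensity score is a function of the auxiliary variable: $p_i=p(Z_i)=\PP(\delta_i=1\mid Z_i)$. (\citet{Sla16} writes the score conditionally on $T_i$; an unknown dependence on $T_i$ itself would not be identifiable.) With $K_h=h^{-1}K(\cdot/h)$ and $\bar f_0=0$, Slaoui's recursion is
\begin{equation}\label{eq:sla}
\bar f_i(x)=(1-\gamma_i)\bar f_{i-1}(x)+\gamma_i\,\delta_i\,p_i^{-1}K_{h_i}(x-X_i).
\end{equation}

We first relabel the units so that $p_1\le\dots\le p_n$, breaking ties by the original labels. Put
\[
N_i=\delta_1+\dots+\delta_i,\qquad D_1=1,\qquad D_{i+1}=1+(1-\delta_i)D_i .
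\]
Thus $N_i$ counts the responses seen so far, and $D_i$ is the time since the previous response. We use $D_i$ in place of $p_i^{-1}$ and take $\gamma_i=1/i$. For an exponent $s\ge0$, the \emph{sorted recursion} starts from $f_0^s=0$ and sets
\begin{equation}\label{eq:rec}
f_i^s(x)=\Big(1-\frac1i\Big)f^s_{i-1}(x)+\frac1i\,\delta_iD_i\,K_{h_i}(x-X_i),\qquad h_i=N_i^{-s},
\end{equation}
the last term being zero when $\delta_i=0$. The estimator is the final value
\[
f_n^s(x)=\frac1n\sum_{i=1}^n\delta_iD_iK_{h_i}(x-X_i).
\]
With complete data it is the Wolverton--Wagner estimator. The scores enter only through their order. For instance, if $Z$ is real and $p$ is an unknown nondecreasing function, it is enough to sort by $Z$.

\section{Assumptions and main results}\label{s:main}

We write $\|\cdot\|$ for the norm of $L^2(\mathbb R)$ and $g^*(\omega)=\int e^{\mathrm i\omega x}g(x)dx$.

\begin{defi}
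For $\beta>1/2$ and $L>0$, $\cS=\cS(\beta,L)$ is the set of probability densities $g$ on $\mathbb R$ with
\[
\|g\|_\beta^2:=\frac1{2\pi}\int(1+\omega^2)^\beta|g^*(\omega)|^2d\omega\le L^2 .
\]
\end{defi}

\noindent We work under three assumptions.
\begin{description}
\item[(A1)] $K\in L^1\cap L^2$, and $|1-K^*(t)|\le C_K\min\{1,|t|^r\}$ for some $r>\beta$ and $C_K<\infty$.
\item[(A2)] $\PP(\delta=1\mid Z,T)=p(Z)\in(0,1]$.
\item[(A3)] For every $z$, the conditional density $g_z$ of $T$ given $Z=z$ belongs to $\cS$.
\end{description}
No regularity in $z$ is asked of $g_z$ or $p(z)$. The class $\cS$ is closed under mixtures, so $f=\E g_Z\in\cS$.

A \emph{design} consists of the law of $Z$ and the function $p$. For a given design, let $F$ and $Q$ be the distribution function and quantile function of $p(Z)$, and put
\begin{gather*}
a=\frac1{2\beta+1},\qquad \kappa_0=\frac{\beta}{\beta+1},\qquad
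\rho_n=\int_0^1u\min\big\{1,(nuQ(u))^{a-1}\big\}du,\\
\cR_n(\hat f)=\sup_{(g_z)}\E\|\hat f-f\|^2,\qquad \cR_n=\inf_{\hat f}\cR_n(\hat f).
\end{gather*}
The supremum is over the families satisfying (A3). The infimum is over all estimators, including those that know the design. The complete-data rate is $n^{a-1}=n^{-2\beta/(2\beta+1)}$. The letters $c,C$ denote positive constants that depend only on $\beta$, $L$ and $K$. Constants hidden in $O$ and $\asymp$ may also depend on the design.

The first proposition explains the choice of order.

\begin{prop}[Bias and variance for arbitrary weights]\label{p:key}
Assume (A1). Let $Y_1,\dots,Y_N$ be independent with densities $g_1,\dots,g_N\in\cS$, let $w_1,\dots,w_N$ be real numbers, and put
\[
\hat g_s=\sum_kw_kK_{k^{-s}}(\cdot-Y_k),\qquad v(s)=\sum_kw_k^2k^s .
\]
For every $s\ge a$,
\[
\Big\|\E\hat g_s-\sum_kw_kg_k\Big\|^2\le L^2\Lambda_s\,v(a),\qquad
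\E\|\hat g_s-\E\hat g_s\|^2\le\|K\|^2v(s),
\]
where $\Lambda_s:=\sup_{\omega\ne0}|\omega|^{-2\beta}\sum_{k\ge1}k^{-a}|1-K^*(k^{-s}\omega)|^2\le C$.
\end{prop}

For $s=a$, the single sum $\sum w_k^2k^a$ controls both the squared bias and the variance. By the rearrangement inequality, this sum is smallest when the largest weights come first, that is, when the scores increase.

\subsection{Global density estimation}

\begin{theor}[Minimax risk for every design]\label{t:main}
Assume (A1)--(A3). For every design and every $n\ge1$,
\[
c\rho_n\le\cR_n\le\cR_n(f_n^a)\le C\rho_n .
\]
The same holds for the weighted error $\E\int(\hat f-f)^2f$ used by \citet{Sla16}.
\end{theor}

\begin{coro}\label{c:rates}
For a fixed design, $\cR_n=O(n^{a-1})$ if and only if
\begin{equation}\label{eq:lor}
\int_0^1u^aQ(u)^{a-1}du<\infty .
\end{equation}
If $F(t)\asymp t^\kappa$ as $t\to0$, then
\[
\cR_n\asymp\begin{cases}
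n^{-2\beta/(2\beta+1)},&\kappa>\kappa_0,\\
n^{-2\beta/(2\beta+1)}\log n,&\kappa=\kappa_0,\\
n^{-2\kappa/(1+\kappa)},&0<\kappa<\kappa_0.
\end{cases}
\]
\end{coro}

Condition \eqref{eq:lor} says that $1/p(Z)$ lies in the Lorentz space $L^{\kappa_0,1-a}$. It is strictly weaker than $\E[p(Z)^{-\kappa_0}]<\infty$, and hence than $\E[1/p(Z)]<\infty$.

For comparison, let $\cR_n^{HT}$ be the infimum of $\cR_n(\tilde f)$ over all estimators
\begin{equation}\label{eq:HT}
\tilde f(x)=\sum_{i=1}^n\delta_iW_i\,H(x-X_i),
\end{equation}
where the real weights $W_i$ and the function $H\in L^2$ may depend on the design and on $(Z_j,\delta_j)_{j\le n}$. This class contains the Horvitz--Thompson-type KDE with any kernel and bandwidth, and with true, estimated, trimmed, normalized or matching weights. It does not contain estimators whose bandwidth is computed from the responses.

\begin{theor}[Cost of a common bandwidth]\label{t:HT}
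Assume (A2) and (A3), and fix the design.
\begin{enumerate}
\item $\cR_n^{HT}=O(n^{a-1})$ if and only if $\E[1/p(Z)]<\infty$.
\item If $F(t)\asymp t^\kappa$ with $0<\kappa<1$, then $\cR_n^{HT}\asymp n^{-2/(1+1/\beta+1/\kappa)}$, which exceeds $\cR_n$ by a positive power of $n$.
\item Run \eqref{eq:sla} in the original order, with $K\in L^2$, any deterministic stepsizes and bandwidths, and any function $w(Z_i)$ in place of $p_i^{-1}$. Then $\cR_n(\bar f_n)\ge\cR_n^{HT}$.
\end{enumerate}
\end{theor}

\subsubsection{Estimated propensity scores}

The order need only be approximately right. Let $q(z)\in(0,1]$ be a working score, either fixed or fitted on an independent sample on which we condition.

\begin{prop}\label{p:score}
Assume (A1)--(A3) and $q/2\le p\le2q$. If the units are sorted by $q(Z_i)$, with ties broken by any rule based on $Z_1,\dots,Z_n$, then
\[
\cR_n(f_n^a)\le C(\rho_n+\Delta^2),\qquad \Delta=\E|p(Z)/q(Z)-1| .
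\]
\end{prop}

The estimator is unchanged by an increasing transformation of $q$, so the bound may be applied with the most favourable one. In a single-index model with an increasing link, the link need not be estimated.

\subsubsection{Bandwidth selection}

The exponent $a$ depends on $\beta$, so we now choose it from the data. Let $v(s)=n^{-2}\sum_i\delta_iD_i^2N_i^s$. If $N_n\le1$, all the $f_n^s$ coincide and we take $\hat s=1/2$. Otherwise $v$ is strictly increasing, and we set
\begin{gather*}
\mathcal G=\big\{s\in[0,1/2]:\ v(1/2)/v(s)\in\{1,2,4,8,\dots\}\big\},\qquad \lambda=10\|K\|^2,\\
\Omega(s)=\max_{s'\in\mathcal G,\ s'\ge s}\big(\|f_n^{s'}-f_n^s\|^2-\lambda v(s')\big)_+,\qquad
\hat s\in\operatorname*{arg\,min}_{s\in\mathcal G}\{\Omega(s)+\lambda v(s)\}.
\end{gather*}
This rule uses neither $\beta$, nor $L$, nor the values of the scores.

\begin{theor}[Adaptation]\label{t:adapt}
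The upper bounds of Theorem~\ref{t:main} and Proposition~\ref{p:score} hold with $f_n^{\hat s}$ in place of $f_n^a$.
\end{theor}

If $K\in L^1\cap L^2$ and $K^*=1$ near the origin, (A1) holds for every $\beta$. One estimator is then minimax up to constants for all $\beta>1/2$, all $L$, all designs and all $n$.

\subsection{The exact constant at the critical index}

Put
\[
b=\frac a{\pi L^2},\qquad K_\star^*(\omega)=\frac1{1+b|\omega|^{2\beta+1}},\qquad
C_\star=\frac{a\,b^{-a}}{\sin(\pi a)} .
\]
The function $K_\star^*$ and its derivative are square integrable, so $K_\star\in L^1\cap L^2$, and (A1) holds with $r=2\beta+1$. Let $f_n^\star$ be the sorted recursion \eqref{eq:rec} with $K=K_\star$, $s=a$, and $D_i$ replaced by $1/(p_i\vee t_n)$, where $t_n=n^{-1/(1+\kappa_0)}$.

\begin{theor}[Exact minimax risk]\label{t:sharp}
Assume (A2), (A3) and $F(t)\sim At^{\kappa_0}$ as $t\to0$, with $A>0$. Then
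\[
\cR_n\sim\cR_n(f_n^\star)\sim C_\star\,(a\beta A)^{1+a}\,n^{a-1}\log n .
\]
\end{theor}

So at this index the recursion has no asymptotic cost at all. The kernel differs from Pinsker's, whose transform has the form $(1-|h\omega|^\beta)_+$.

\subsection{An on-line version}

Sorting requires the whole sample. When the scores are known and the units arrive one at a time, sequential ranks can be used instead. Keep the original order, and let $R_i$ be the number of $j<i$ with $\delta_j=1$ and a smaller score than unit $i$. Ties are broken by independent uniform marks attached to the units.

\begin{prop}\label{p:online}
Assume (A1)--(A3). Run \eqref{eq:sla} with $\gamma_i=1/i$ and $h_i=R_i^{-a}$, omitting the kernel term when $R_i=0$. Then $\cR_n(\bar f_n)\le C\rho_n$ for every design and every $n$.
\end{prop}

\section{Applications}\label{s:app}

We take $\beta=2$ and a fourth-order kernel. The comparisons below are consequences of the theorems; no simulation is reported.

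\paragraph{Polynomial tails.}
When $F(t)\asymp t^\kappa$, the risks have the following orders.
\begin{center}
\begin{tabular}{lcccc}
\hline
&$\kappa>1$&$\kappa=3/4$&$\kappa=2/3$&$\kappa=1/2$\\
\hline
Best estimator of the form \eqref{eq:HT}&$n^{-4/5}$&$n^{-12/17}$&$n^{-2/3}$&$n^{-4/7}$\\
Sorted recursion (minimax)&$n^{-4/5}$&$n^{-4/5}$&$n^{-4/5}\log n$&$n^{-2/3}$\\
\hline
\end{tabular}
\end{center}
One can also use $h_i\propto(ip_i)^{-1/5}$ in \eqref{eq:sla}, with each unit's own score. The expected squared norm of each kernel term is then a multiple of $\E[p(Z)^{-4/5}]$, so the risk is infinite in the last three columns.

\paragraph{A probit model.}
Let $Z$ be standard normal and $p(z)=\Phi(\sigma z)$ with $\sigma>0$. Then $Q(u)=u^{\sigma^2+o(1)}$ as $u\to0$, and $p(Z)$ is uniform when $\sigma=1$. The estimators \eqref{eq:HT} lose the rate $n^{-4/5}$ as soon as $\sigma^2\ge1$. The recursion sorted by $Z$ keeps it for all $\sigma^2<3/2$, without using $\sigma$ or the link. For $\sigma^2>3/2$ no estimator keeps it.

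\section{Conclusion}\label{s:con}

Under missing data, the unequal bandwidths of a recursive KDE are useful. Sorting assigns the wide bandwidths to the few responses that stand for many units, and this gives the minimax risk for every law of the propensity score. Except under the hypothesis of Theorem~\ref{t:sharp}, we have determined that risk only up to a constant factor.

\appendix
\section{Technical proofs for the recursive KDE}\label{s:proofs}

We use repeatedly that $1-a=2a\beta$. Let $\psi(x,t)=\min\{x,x^at^{a-1}\}$, so that
\begin{equation}\label{eq:rho}
\rho_n=\frac1n\int_0^1\psi(nu,Q(u))\,du\ge\frac{n^{a-1}}2\ge\frac1{2n}.
\end{equation}
We begin with two lemmas. The first concerns the waiting times.

\begin{lemma}\label{l:wait}
Let $0<q_1\le\dots\le q_n\le1$. Let the $\delta_i$ be independent Bernoulli variables with means $p_i\in[q_i/2,2q_i]$, and let $\|g_i\|\le L$. Put $\Psi=\sum_i\psi(i,q_i)$ and $\epsilon_i=|p_i/q_i-1|$. Then
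\[
\E\sum_i\delta_iD_i^2N_i^a\le C\Psi,\qquad
\E\Big\|\sum_i(\delta_iD_i-1)g_i\Big\|^2\le C\Psi+C\Big(\sum_i\epsilon_i\Big)^2 .
\]
\end{lemma}

\begin{proof}
Let $m\ge1$ be the largest $i\le n$ with $iq_i\le1$. Then
\begin{equation}\label{eq:m}
\Psi\ge\frac{m^2}2+\sum_{j>m}j^aq_j^{a-1},\qquad \frac1{q_i}\le m+1\le2m\quad\text{for }i>m .
\end{equation}

\emph{First bound.} For $j\le l$ let $E_{jl}=\{\delta_j=\dots=\delta_{l-1}=0\}$, a sure event when $j=l$. The blocks $\{i-D_i+1,\dots,i\}$ with $\delta_i=1$ are disjoint. Such a block contains at least $D_i^2/2$ pairs $j\le l$. For each of them $E_{jl}$ holds and $N_i=1+N_{j-1}$. By independence and Jensen's inequality,
\[
\E\sum_i\delta_iD_i^2N_i^a\le2\sum_j(1+2jq_j)^a\sum_{l\ge j}\PP(E_{jl}).
\]
The inner sum is at most $\sum_{k\ge0}(1-q_j/2)^k=2/q_j$. For $j\le m$ it is also at most $m+\sum_{l>m}\PP(E_{m+1,l})\le5m$. The total is therefore at most $30m^2+12\sum_{j>m}j^aq_j^{a-1}\le C\Psi$.

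\emph{Variance of $S=\sum_i\delta_iD_ig_i$.} Switching $\delta_i$ from $0$ to $1$ changes $S$ by $D_i(g_i-g_{i'})$, where $i'$ is the first index after $i$ with $\delta_{i'}=1$, and $g_{i'}=0$ if there is none. The Efron--Stein inequality bounds a variance by the sum of the expected conditional variances in each coordinate \citep[Theorem 3.1]{BLM13}. We apply it to $S(x)$ and integrate over $x$. Since $D_i$ is independent of $\delta_i$,
\[
\E\|S-\E S\|^2\le4L^2\sum_ip_i\E D_i^2=4L^2\,\E\sum_i\delta_iD_i^2\le C\Psi .
\]

\emph{Mean of $S$.} Let $d_i=\E D_i$. Then $\|\E S-\sum g_i\|\le L\sum|p_id_i-1|$, with $d_1=1$ and $d_{i+1}=1+(1-p_i)d_i$. Let $\bar d_i$ solve the same recursion with $q_i$ in place of $p_i$, so that $\bar d_{i+1}-\bar d_i=1-q_i\bar d_i$. If $q_i\bar d_i\ge1$, then
\[
q_{i+1}\bar d_{i+1}\ge q_i+(1-q_i)q_i\bar d_i\ge1 .
\]
Hence $(\bar d_i)$ first increases and is then nonincreasing. At a step where it increases, $\bar d_{i+1}\le1+\min\{i,1/q_i\}\le3m$. Its total variation thus satisfies
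\[
\sum_i|q_i\bar d_i-1|\le6m .
\]
Next, $|d_{i+1}-\bar d_{i+1}|\le(1-p_i)|d_i-\bar d_i|+\epsilon_iq_i\bar d_i$. Summing over $i$ and using $\epsilon_i\le1$ gives
\[
\sum_ip_i|d_i-\bar d_i|\le\sum_i\epsilon_iq_i\bar d_i\le\sum_i\epsilon_i+6m .
\]
Finally $|p_id_i-1|\le p_i|d_i-\bar d_i|+\epsilon_iq_i\bar d_i+|q_i\bar d_i-1|$. So $\sum|p_id_i-1|\le2\sum\epsilon_i+18m$, and \eqref{eq:m} completes the proof.
\end{proof}

The second lemma supplies test densities. Let $g_\circ$ be the Fej\'er density with $g_\circ^*(\omega)=(1-|\omega|/\tau)_+$, where $\tau\le1/4$ is so small that $\|g_\circ\|_\beta\le L/2$. Put $e_m(x)=g_\circ(x)\cos(mx)$ for integers $m\ge1$, and $\nu^2=\|g_\circ\|^2/2$.

\begin{lemma}\label{l:test}
The transforms $g_\circ^*,e_1^*,e_2^*,\dots$ have disjoint supports, $|e_m^*|\le1/2$, $\|e_m\|=\nu$ and $\int e_m^2/g_\circ=1/2$. If $\sum|\theta_m|\le1/2$ and $\sum(2m)^{2\beta}\theta_m^2\le1$, then $g_\circ+\sum\theta_me_m$ belongs to $\cS$ and is at least $g_\circ/2$.
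\end{lemma}

\begin{proof}
We have $2e_m^*=g_\circ^*(\cdot-m)+g_\circ^*(\cdot+m)$ and $g_\circ^*(2m)=0$. This gives the first assertions and $\int e_m=0$. On the support of $e_m^*$ we have $1+\omega^2\le4m^2$, so $\|\sum\theta_me_m\|_\beta\le\nu\le L/2$. The lower bound follows from $|e_m|\le g_\circ$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:key}}

The variance bound follows from independence and $\|K_h\|^2=\|K\|^2/h$. For the bias we apply the Cauchy--Schwarz inequality at each frequency:
\[
\Big|\sum_kw_k\big(1-K^*(k^{-s}\omega)\big)g_k^*(\omega)\Big|^2
\le\Lambda_s\sum_kw_k^2k^a\,|\omega|^{2\beta}|g_k^*(\omega)|^2 .
\]
Integration and Plancherel's identity give the stated bound. To bound $\Lambda_s$, put $x=|\omega|^{1/a}$, so that $|\omega|^{2\beta}=x^{1-a}$. For $s\ge a$, (A1) gives
\[
\sum_kk^{-a}|1-K^*(k^{-s}\omega)|^2\le C_K^2\sum_kk^{-a}\min\{1,(x/k)^{2ra}\}
\le C_K^2\,x^{1-a}\int_0^\infty t^{-a}\min\{1,t^{-2ra}\}dt .
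\]
The integral is finite because $a<1<a(1+2r)$.\qed

\subsection{Proof of Proposition~\ref{p:score} and of the upper bound in Theorem~\ref{t:main}}\label{s:upper}

The theorem is the case $q=p$. Sort by $q_i=q(Z_i)$, put $g_i=g_{Z_i}$, and write
\begin{equation}\label{eq:dec}
f_n^a-f=\Big(f_n^a-\frac1n\sum_i\delta_iD_ig_i\Big)+\frac1n\sum_i(\delta_iD_i-1)g_i+\Big(\frac1n\sum_ig_i-f\Big).
\end{equation}
Given all the $Z_i$ and $\delta_i$, the observed responses are independent with densities $g_i$. Apply Proposition~\ref{p:key} with $w_k=D_i/n$, where $i$ is the position of the $k$th response. The first term of \eqref{eq:dec} then has conditional mean square at most $Cv(a)=Cn^{-2}\sum\delta_iD_i^2N_i^a$. Given the $Z_i$, Lemma~\ref{l:wait} bounds the mean of this quantity and the mean square of the second term. The third term does not depend on the labelling and has mean square at most $L^2/n$. Likewise $\E(n^{-1}\sum\epsilon_i)^2\le\Delta^2+1/n$. Hence
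\[
\E\|f_n^a-f\|^2\le C\big(n^{-2}\E\Psi+\Delta^2+1/n\big).
\]

Let $p_{(i)}$ be the $i$th smallest true score. Since $q\ge p/2$, we have $q_i\ge p_{(i)}/2$ and $\Psi\le2\sum_i\psi(i,p_{(i)})$. The last sum has the law of $\sum_j\psi(r_j,Q(U_j))$, where the $U_j$ are independent uniform variables and the $r_j$ are their ranks. In its first argument, $\psi$ is concave, nondecreasing and $1$-Lipschitz. Also $\E[r_j\mid U_j]\le1+nU_j$. Therefore $\E\Psi\le2n^2\rho_n+2n$, and \eqref{eq:rho} gives the result. The weighted error is covered because $\beta>1/2$ implies $\sup f\le C$.\qed

\subsection{Proof of the lower bound in Theorem~\ref{t:main} and of Corollary~\ref{c:rates}}

Put $V(z)=F(p(z))$. For $j\ge0$ let
\[
S_j=\big\{z:\ 2^j\le\max\{1,np(z)V(z)\}^a<2^{j+1}\big\},\qquad \mu_j=\PP(Z\in S_j).
\]
These sets correspond to consecutive intervals of values of $p$, and finitely many are nonempty. On $S_j$ we have $V\le\mu_0+\dots+\mu_j$. Since $u\le F(Q(u))$ and $\psi$ is nondecreasing in its first argument,
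\begin{equation}\label{eq:hardy}
\rho_n\le\E\big[V\min\{1,(npV)^{a-1}\}\big]
\le\sum_{l\le j}\mu_l\mu_j2^{-2j\beta}
\le\frac1{1-2^{-\beta}}\sum_j\mu_j^22^{-2j\beta}.
\end{equation}
For the last step, write the general term as $x_lx_j2^{-(j-l)\beta}$ with $x_j=\mu_j2^{-j\beta}$, and apply Cauchy--Schwarz for each value of $j-l$. Moreover $\E[p\one\{p\le t\}]\le tF(t)$. Letting $t$ run over the values of $p$ on $S_j$, we obtain
\begin{equation}\label{eq:info}
n\,\E[p(Z)\one_{S_j}(Z)]\le2^{(j+1)(2\beta+1)} .
\end{equation}

Let $\vartheta_j=4^{-\beta-1}2^{-j(\beta+1/2)}$. For signs $\sigma_m=\pm1$ define
\[
g_z=g_\circ+\vartheta_j\sum_{2^j\le m<2^{j+1}}\sigma_me_m\qquad(z\in S_j).
\]
By Lemma~\ref{l:test}, $g_z\in\cS$. For $2^j\le m<2^{j+1}$, the coefficient of $e_m$ in $f$ is $\sigma_m\mu_j\vartheta_j$. Changing this one sign affects only the observed responses with $Z_i\in S_j$. Bounding Kullback--Leibler divergences by $\chi^2$ divergences and using \eqref{eq:info}, we find that the divergence between the two laws of the sample is at most
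\[
n\,\E[p\one_{S_j}]\int\frac{(2\vartheta_je_m)^2}{g_\circ/2}
=4\vartheta_j^2\,n\,\E[p\one_{S_j}]\le\frac{4^{-\beta}}2\le\frac14 .
\]
Their total variation distance is thus at most $1/2$.

We finish with Assouad's argument \citep[Chapter 2]{Tsy09}. Under independent uniform signs, any guess of $\sigma_m$ is wrong with probability at least $1/4$. The $e_m$ are orthogonal, so Bessel's inequality and \eqref{eq:hardy} give
\[
\cR_n\ge\frac{\nu^2}4\sum_j2^j\mu_j^2\vartheta_j^2\ge c\rho_n .
\]
For the weighted error, note that $f\ge g_\circ/2$. The transform of $g_\circ^3$ vanishes outside $[-3/4,3/4]$, so the $e_m$ are also orthogonal, with equal norms, in $L^2(g_\circ dx)$. The same argument applies in that space.

For the corollary, $n^{1-a}\rho_n=\int_0^1\min\{n^{1-a}u,u^aQ(u)^{a-1}\}du$ increases to the integral in \eqref{eq:lor}. If $F(t)\asymp t^\kappa$, then $Q(u)\asymp u^{1/\kappa}$. With $u_n=n^{-\kappa/(1+\kappa)}$,
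\[
\rho_n\asymp u_n^2+n^{a-1}\int_{u_n}^1u^{a-(1-a)/\kappa}du .
\]
The exponent of $u$ equals $-1$ exactly when $\kappa=\kappa_0$, and the three cases follow.\qed

\subsection{Proof of Theorem~\ref{t:adapt}}

We condition on all the $Z_i$ and $\delta_i$ and use the notation of Proposition~\ref{p:key}, with the weights of Section~\ref{s:upper}. By that section it suffices to prove
\begin{equation}\label{eq:goal}
\E\Big\|\hat g_{\hat s}-\sum_kw_kg_k\Big\|^2\le Cv(a).
\end{equation}
For $N_n\le1$ this is Proposition~\ref{p:key}. Otherwise let $t$ be the smallest point of $\mathcal G$ with $t\ge a$. It exists because $a<1/2$, and $v(t)\le2v(a)$ by continuity of $v$.

The quantity $\|\hat g_{\hat s}-\hat g_t\|^2$ is at most $\Omega(t)+\lambda v(\hat s)$ if $\hat s\ge t$, and at most $\Omega(\hat s)+\lambda v(t)$ otherwise. By the definition of $\hat s$, it is at most $2\Omega(t)+2\lambda v(t)$ in both cases. So \eqref{eq:goal} follows once we show $\E\Omega(t)\le Cv(a)$.

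Write $\hat g_s-\E\hat g_s=\sum_kw_k\eta_k$, where $\eta_k$ is the centred version of $K_{k^{-s}}(\cdot-Y_k)$. Since $\|\eta_k\|^2\le4\|K\|^2k^s$,
\[
\|\hat g_s-\E\hat g_s\|^2\le4\|K\|^2v(s)+U_s,\qquad
U_s=\sum_{k\ne l}w_kw_l\langle\eta_k,\eta_l\rangle .
\]
For $s\ge t$, Proposition~\ref{p:key} gives $\|\E\hat g_s-\E\hat g_t\|^2\le Cv(a)$. Hence
\begin{equation}\label{eq:Om}
\Omega(t)\le2\sum_{s\in\mathcal G,\ s\ge t}\big(U_s-\|K\|^2v(s)\big)_++4\|\hat g_t-\E\hat g_t\|^2+Cv(a).
\end{equation}

The variables $\langle\eta_k,\eta_l\rangle$, $k<l$, are centred and uncorrelated. Each is an orthogonal projection, in the space of square integrable random variables, of
\[
\langle K_{k^{-s}}(\cdot-Y_k),K_{l^{-s}}(\cdot-Y_l)\rangle=H_{kl}(Y_k-Y_l).
\]
By Young's inequality $\|H_{kl}\|^2\le\|K\|_{L^1}^2\|K\|^2\min\{k,l\}^s$. The density of $Y_k-Y_l$ is bounded by $\|g_k\|\|g_l\|\le L^2$. For $a\le s\le1$ we also have $\min\{k,l\}^s\le k^al^{s-a}\le k^al^{(1-a)s}$. With H\"older's inequality these facts give
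\[
\E U_s^2\le Cv(a)\,v((1-a)s)\le Cv(a)\,v(0)^av(s)^{1-a}.
\]
Since $(x-y)_+\le x^2/y$ for $y>0$, the term of index $s$ in \eqref{eq:Om} has mean at most $Cv(a)\{v(0)/v(s)\}^a$. The values $v(s)$ double along $\mathcal G$ and are at least $v(0)$, so these bounds sum to at most $Cv(a)$. The remaining random term has mean at most $4\|K\|^2v(t)\le Cv(a)$.\qed

\subsection{Proof of Theorem~\ref{t:sharp}}

Write $\kappa=\kappa_0$, so that $\kappa/(1+\kappa)=a\beta$ and $a(1+\kappa)=1-\kappa$. Put $v_n=(a\beta A)^{1+a}n^{a-1}\log n$. Integration by parts gives, as $t\to0$,
\begin{equation}\label{eq:tails}
G(t):=\E[p\one\{p\le t\}]\sim a\beta At^{1+\kappa},\quad
\E[p^{-\kappa}\one\{p>t\}]\sim A\kappa\log\frac1t,\quad
\E\frac1{p\vee t}=O(t^{\kappa-1}).
\end{equation}
We also need the beta integrals
\begin{equation}\label{eq:beta}
\int_0^\infty\frac{x^{-a}dx}{(1+x)^2}=\frac{a\pi}{\sin\pi a},\qquad
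\int_0^\infty\frac{x^{1-a}dx}{(1+x)^2}=\int_0^\infty\frac{x^{a-1}dx}{(1+x)^2}=\frac{(1-a)\pi}{\sin\pi a}.
\end{equation}
The first two add up to $\int_0^\infty x^{-a}(1+x)^{-1}dx=\pi/\sin\pi a$.

\paragraph{Upper bound.}
By \eqref{eq:beta}, $\|K_\star\|^2=(1-a)C_\star$. With $x=b|\omega|^{1/a}$ we have $1-K_\star^*(k^{-a}\omega)=x/(k+x)$. Comparing the sum that defines $\Lambda_a$ with an integral gives
\[
L^2\Lambda_a\le L^2b^{1-a}\frac{a\pi}{\sin\pi a}=aC_\star .
\]
Let $\bar g=n^{-1}\sum_i\delta_ig_{Z_i}/(p_i\vee t_n)$. The count $N_i$ of an observed unit is at most one plus the number of other observed units with no larger score. For a unit with a given original label and score $p$, that number has mean at most $nG(p)$. Proposition~\ref{p:key} and Jensen's inequality give
\[
\E\|f_n^\star-\bar g\|^2\le\frac{C_\star}{n^2}\,\E\sum_i\frac{\delta_iN_i^a}{(p_i\vee t_n)^2}
\le\frac{C_\star}n\,\E\frac{1+(nG(p))^a}{p\vee t_n}\sim C_\star v_n .
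\]
The equivalence follows from \eqref{eq:tails}: we have $G(t)^a/t\sim(a\beta A)^at^{-\kappa}$ and $\kappa\log(1/t_n)=a\beta\log n$, while the term $1$ and the event $\{p\le t_n\}$ contribute $O(n^{a-1})$. Finally, $\bar g$ is an average of independent terms, and
\[
\E\|\bar g-f\|^2\le L^2F(t_n)^2+\frac{L^2}n\E\frac1{p\vee t_n}=O(n^{a-1})=o(v_n).
\]
Hence $\cR_n(f_n^\star)\le(1+o(1))C_\star v_n$.

\paragraph{Lower bound.}
Let $\phi\ge0$ be a nonzero $C^1$ function with compact support in $(0,\infty)$. Put
\[
J_0=\int_0^\infty\phi(x)^2\frac{dx}x,\qquad
J_1=\int_0^\infty\phi(x)x^{\beta-1}dx,\qquad
J_2=\int_0^\infty\phi(x)^2x^{2\beta}dx,
\]
and suppose that $J_0<\pi L^2$. We shall prove
\begin{equation}\label{eq:var}
\liminf_{n\to\infty}\frac{\cR_n}{v_n}\ge\frac{J_1^2}{\pi(a+J_2)} .
\end{equation}
This suffices. Indeed, for $\phi_\star(x)=(\pi C_\star)^{-1/2}x^\beta/(b+x^{2\beta+1})$, the integrals \eqref{eq:beta} give $J_0=\pi L^2$, $J_1^2=\pi C_\star$ and $J_2=1-a$. As $\phi$ increases to $\phi_\star$, the right side of \eqref{eq:var} tends to $C_\star$.

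\emph{Step 1: the perturbations.} Fix $\varepsilon\in(0,1/2)$ with $\varepsilon+(1+\varepsilon)(J_0/\pi)^{1/2}<L$. Constants in $O$ may now depend on $\phi$ and $\varepsilon$. By dilating a smooth, nearly uniform density on $[0,1]$, we obtain $\ell>0$ and a $C^\infty$ density $\chi$ supported in $[0,\ell]$, with $\chi\le(1+\varepsilon)/\ell$ and $\|\chi\|_\beta\le\varepsilon$.

Let $(\varphi_m)$ list the functions $\sqrt2\cos(\omega x)$ and $\sqrt2\sin(\omega x)$ with $\omega=2\pi j/\ell$, for the integers $j\in[n^{\varepsilon a},n^{(1-\varepsilon)a}]$. Let $\omega_m$ be the frequency of $\varphi_m$, and put $\zeta_m=\chi\cdot(\varphi_m-\int\chi\varphi_m)$. Uniformly in $m$ and in real coefficients $\theta_m$,
\begin{gather}
\|\zeta_m\|^2\ge\frac{1-o(1)}\ell,\qquad
\int\frac{(\sum\theta_m\zeta_m)^2}\chi\le(1+\varepsilon)\sum\theta_m^2,\label{eq:z1}\\
\Big\|\sum\theta_m\zeta_m\Big\|_\beta^2\le\frac{(1+\varepsilon)^2+o(1)}\ell\sum\omega_m^{2\beta}\theta_m^2 .\label{eq:z2}
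\end{gather}
The first bound follows from the Riemann--Lebesgue lemma and $\|\chi\|^2\ge1/\ell$. The second holds because a variance is at most a second moment and the $\varphi_m$ are orthonormal for the uniform law on $[0,\ell]$.

To prove \eqref{eq:z2}, let $\mathcal D$ be the Fourier multiplier $(1+\omega^2)^{\beta/2}$. For $\omega_m\ge1$ and real $t$,
\[
\big|(1+(\omega_m+t)^2)^{\beta/2}-\omega_m^\beta\big|\le C\omega_m^{\beta-1}(1+|t|)^{\beta+1}.
\]
Since $\chi^*$ decreases faster than any power, $\|\mathcal D\zeta_m-\omega_m^\beta\chi\varphi_m\|=O(\omega_m^{\beta-1})$. By Cauchy--Schwarz and $\sum\omega_m^{-2}=o(1)$, these remainders contribute $o(1)(\sum\omega_m^{2\beta}\theta_m^2)^{1/2}$ to the norm. The main term satisfies $\|\chi\sum\theta_m\omega_m^\beta\varphi_m\|^2\le(1+\varepsilon)^2\ell^{-1}\sum\omega_m^{2\beta}\theta_m^2$, which proves \eqref{eq:z2}.

\emph{Step 2: the prior.} Let the $\xi_m$ be independent, with a common smooth compactly supported density that has second moment $1$ and Fisher information at most $1+\varepsilon$. A smoothly truncated and rescaled normal density will do. Define
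\[
y(z)=\big(na\beta A\,p(z)^{1+\kappa}\big)^a,\qquad
u_m(z)=\omega_m^{-\beta-1/2}\phi\big(y(z)/\omega_m\big),\qquad
g_z=\chi+\sum_m\xi_mu_m(z)\zeta_m .
\]
Since $\beta>1/2$, we have $\sum_m|\xi_mu_m(z)|=o(1)$ uniformly. So $g_z=\chi\cdot(1+o(1))$ is a density for large $n$.

By Hoeffding's inequality and a union bound, outside an event of prior probability $O(n^{-2})$ we have $|\sum_{\omega_m\le x}(\xi_m^2-1)|\le x^{3/4}$ for all $x>0$. The derivative of $x\mapsto x^{-1}\phi(y/x)^2$ is $O(x^{-2})$, uniformly in $y$. Summation by parts and comparison with an integral then give, uniformly in $z$,
\[
\frac1\ell\sum_m\omega_m^{2\beta}u_m(z)^2\xi_m^2
=\frac1\ell\sum_m\frac{\phi(y(z)/\omega_m)^2}{\omega_m}+o(1)\le\frac{J_0}\pi+o(1).
\]
By \eqref{eq:z2} and the choice of $\varepsilon$, all the $g_z$ then lie in $\cS$ for large $n$. Projecting an estimator on the ball $\{\|g\|\le L\}$ does not increase its risk under (A3), and makes its loss bounded on the support of the prior. Hence $\cR_n$ is at least the Bayes risk minus $O(n^{-2})$.

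\emph{Step 3: the Bayes risk.} The van Trees inequality states that the mean squared error matrix of any estimator of $\xi$ dominates $(\E I(\xi)+I_0)^{-1}$, where $I(\xi)$ and $I_0$ are the information matrices of the sample and of the prior \citep{vT68,GL95}. It applies here because $g_z/\chi$ is affine in $\xi$ and stays close to $1$. By \eqref{eq:z1}, $\E I(\xi)+I_0$ is dominated by the diagonal matrix with entries $(1+\varepsilon+o(1))(1+n\E[pu_m^2])$. Since $f=\chi+\sum_m\xi_m\E[u_m(Z)]\zeta_m$ is affine in $\xi$, the Bayes risk is at least
\begin{equation}\label{eq:bayes}
\frac{1-o(1)}{(1+\varepsilon)\ell}\sum_m\frac{(\E u_m)^2}{1+n\E[pu_m^2]} .
\end{equation}
Let $c_n=A(na\beta A)^{-a\beta}$. By the hypothesis on $F$ and by \eqref{eq:tails}, uniformly for $0<x=O(n^{(1-\varepsilon)a})$,
\[
\PP(y(Z)\le x)\sim c_nx^\beta,\qquad n\,\E[p\one\{y(Z)\le x\}]\sim x^{2\beta+1}.
\]
Integration by parts gives $\E u_m\sim c_n\beta J_1\omega_m^{-1/2}$ and $n\E[pu_m^2]\to J_2/a$, uniformly in $m$. Also $\ell^{-1}\sum_m\omega_m^{-1}\sim\pi^{-1}(1-2\varepsilon)a\log n$, and $(a\beta c_n)^2\log n=v_n$. So \eqref{eq:bayes} is equivalent to
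\[
\frac{1-2\varepsilon}{1+\varepsilon}\cdot\frac{J_1^2}{\pi(a+J_2)}\,v_n .
\]
Letting $\varepsilon\to0$ proves \eqref{eq:var}.\qed

\subsection{Proof of Proposition~\ref{p:online}}

The randomized probability transform of the scores, built from the marks, gives independent uniform variables $U_i$ with $p_i=Q(U_i)$ and $R_i=\#\{j<i:\delta_j=1,\ U_j<U_i\}$ almost surely. Write $\bar f_n=n^{-1}\sum_i\Xi_i$, where $\Xi_i=\delta_ip_i^{-1}\one\{R_i\ge1\}K_{h_i}(\cdot-X_i)$. Let $\mathcal F_i$ be generated by the first $i$ units and their marks, and put $B_i=\E[\Xi_i\mid\mathcal F_{i-1}]-f$.

Given $U_i=u$, the integer $R_i$ has mean at most $x=nuQ(u)$, so $R_i^a$ has mean at most $\min\{x,x^a\}$. Hence
\[
\E\|\Xi_i\|^2=\|K\|^2\,\E[R_i^a/p_i]\le\|K\|^2n\rho_n .
\]
The martingale part $n^{-1}\sum_i(\Xi_i-f-B_i)$ thus has mean square at most $\|K\|^2\rho_n$.

The points $U_j$ with $j<i$ and $\delta_j=1$ cut $(0,1)$ into consecutive intervals $I_0,I_1,\dots$, of lengths $w_0,w_1,\dots$. Let $\bar g_k\in\cS$ be the density of the response of a new unit, given that its $U$ falls in $I_k$. Then
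\[
B_i=-w_0\bar g_0+\sum_{k\ge1}w_k(K_{k^{-a}}*\bar g_k-\bar g_k).
\]
Let $M(u)$ count the cut points below $u$, and let $E_{uu'}$ be the event that none lies in $(u,u')$. Proposition~\ref{p:key} gives
\[
\|B_i\|^2\le C\sum_{k\ge0}w_k^2(1+k)^a=2C\iint_{u<u'}\one_{E_{uu'}}(1+M(u))^a\,du'\,du .
\]
With $\Gamma=\int_u^{u'}Q$, we have $\PP(E_{uu'})\le e^{2-i\Gamma}$ and $\E[\one_{E_{uu'}}M(u)]\le iuQ(u)e^{2-i\Gamma}$. By H\"older's inequality, the integrand has mean at most $(1+iuQ(u))^ae^{2-i\Gamma}$.

Let $u_*=\sup\{u\in(0,1):iuQ(u)\le1\}$. For $u>u_*$ we have $\int_u^1e^{-i\Gamma}du'\le1/(iQ(u))<u$. For $u\le u_*$, splitting the integral at $u_*$ then shows that it is at most $2u_*$. Therefore
\[
\E\|B_i\|^2\le Cu_*^2+C\int_{u_*}^1u\,(iuQ(u))^{a-1}du\le C\rho_i\le C\,\frac ni\,\rho_n .
\]
Since $n^{-1}\sum_{i\le n}(n/i)^{1/2}\le2$, Minkowski's inequality gives $\E\|n^{-1}\sum_iB_i\|^2\le C\rho_n$.\qed

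\section{Results for Horvitz--Thompson-type KDE}\label{s:HT}

\subsection{A lower bound for a common bandwidth}

\begin{lemma}\label{l:HT}
Let $S_1,\dots,S_J$ be disjoint sets with $\mu_j=\PP(Z\in S_j)>0$ and $p\le t_j$ on $S_j$. If $\Gamma:=\sum_j\mu_j/t_j\le n$, then
\[
\cR_n^{HT}\ge c\min\Big\{\frac{\min_j\mu_j^2}J,\ \Big(\frac\Gamma n\Big)^{1-a}\Big\}.
\]
\end{lemma}

\begin{proof}
Take $\tilde f$ as in \eqref{eq:HT}, with $R=\cR_n(\tilde f)<\infty$. Let $S_0$ be the whole space and $\mu_0=1$. Put
\[
\alpha_j=\sum_{Z_i\in S_j}\delta_iW_i,\qquad n_j=\sum_{Z_i\in S_j}\delta_i,\qquad
M=\lceil(n/\Gamma)^a\rceil,\qquad\theta=4^{-\beta},\qquad\epsilon=(4M)^{-\beta}.
\]
By Lemma~\ref{l:test}, the following models satisfy (A3):
\[
g_z=g_\circ;\qquad g_z=g_\circ+\theta\one_{S_j}(z)e_1\quad(0\le j\le J);\qquad
g_z=g_\circ+\epsilon e_m\quad(M\le m<2M).
\]
Let $r_\circ$, $r_j$ and $r'_m$ be the corresponding risks conditional on $(Z_i,\delta_i)_{i\le n}$. The law of these variables is the same in all the models. Four applications of Markov's inequality show that there is a realization with
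\[
r_\circ\le5R,\qquad\sum_{j=0}^Jr_j\le10JR,\qquad\frac1M\sum_mr'_m\le5R,\qquad
\sum_{j=1}^J\frac{n_j}{t_j^2}\le5n\Gamma .
\]
Fix it. Subtracting the conditional bias in the first model from the conditional bias in each of the others gives
\[
\theta^2\|\alpha_jH*e_1-\mu_je_1\|^2\le30JR,\qquad
\frac{\epsilon^2}M\sum_m\|\alpha_0H*e_m-e_m\|^2\le20R .
\]
We may assume that $30JR\le\theta^2\nu^2\min_j\mu_j^2/4$ and $20R\le\epsilon^2\nu^2/4$. Otherwise the conclusion already holds, since $\epsilon^2\ge c(\Gamma/n)^{1-a}$. By the triangle inequality, $|\alpha_j|\,\|H*e_1\|$ then lies between $\mu_j\nu/2$ and $3\mu_j\nu/2$, and
\[
|\alpha_j|\ge\mu_j|\alpha_0|/3>0,\qquad \alpha_0^2\sum_m\|H*e_m\|^2\ge M\nu^2/4 .
\]
In particular $n_j\ge1$. Two applications of Cauchy--Schwarz give
\[
\sum_i\delta_iW_i^2\ge\sum_{j=1}^J\frac{\alpha_j^2}{n_j}\ge\frac{\alpha_0^2}9\sum_{j=1}^J\frac{\mu_j^2}{n_j}
\ge\frac{\alpha_0^2\,\Gamma}{45n}.
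\]
The risk $r_\circ$ is at least the conditional integrated variance, and $1-|g_\circ^*|^2\ge\sum_m|e_m^*|^2$. Hence
\[
5R\ge\sum_i\delta_iW_i^2\cdot\frac1{2\pi}\int|H^*|^2(1-|g_\circ^*|^2)
\ge\frac{M\nu^2\Gamma}{180\,n}\ge c\Big(\frac\Gamma n\Big)^{1-a}.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{t:HT}}

Take $H=K_h$ with $K$ as in (A1), and $W_i=n^{-1}(p_i\vee t)^{-1}$. The bias--variance decomposition gives
\begin{equation}\label{eq:clip}
\cR_n^{HT}\le C\Big\{F(t)^2+h^{2\beta}+\frac1{nh}\,\E\frac1{p\vee t}\Big\}.
\end{equation}

\emph{Part 1.} If $\E[1/p]<\infty$, take $t=0$ and $h=n^{-a}$ in \eqref{eq:clip}. If $\E[1/p]=\infty$, apply Lemma~\ref{l:HT} to finitely many of the non-null sets $\{2^{-k-1}<p\le2^{-k}\}$, with upper bounds $2^{-k}$. This gives $\liminf n^{1-a}\cR_n^{HT}\ge c\Gamma^{1-a}$. Since $\Gamma\ge\frac12\sum_j\E[p^{-1}\one_{S_j}]$, it can be made arbitrarily large.

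\emph{Part 2.} Let $x=n^{-1/(1+1/\beta+1/\kappa)}$, $t=x^{1/\kappa}$ and $h=x^{1/\beta}$. Since $\E[1/(p\vee t)]=O(t^{\kappa-1})$, the bound \eqref{eq:clip} is $O(x^2)$. Conversely, apply Lemma~\ref{l:HT} with $J=1$ and $S_1=\{p\le t\}$. Then $\mu_1\asymp x$ and $\Gamma/n\asymp x^{2+1/\beta}$, so both terms of the minimum are of order $x^2$. By Corollary~\ref{c:rates}, $\cR_n$ is of order $n^{-2/\max\{2+1/\beta,\,1+1/\kappa\}}$ up to a logarithm. This maximum is less than $1+1/\beta+1/\kappa$ when $\kappa<1$.

\emph{Part 3.} Here $\bar f_n=\sum_ic_i\delta_iw(Z_i)K_{h_i}(\cdot-X_i)$ with deterministic $c_i$. Permuting the units does not change its risk, so by convexity the average over all permutations has no larger risk. That average has the form \eqref{eq:HT}, with $W_i=w(Z_i)$ and $H=n^{-1}\sum_ic_iK_{h_i}$.\qed

\end{document}
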